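# Cycles and Chaos in Graph Memory: Global Convergence of Gibbs Retrieval Forces a Euclidean Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-DAM (Shi, 2026) recalls a graph by repeatedly averaging stored Laplacians, with softmax weights given by operator-norm distances. Its convergence guarantee covers a ball around each memory, whereas the Euclidean version converges from every query. We show that this difference is unavoidable: on a finite-dimensional normed space, the iteration converges for all memories and queries if and only if the norm comes from an inner product. For every other norm, some memory sets admit no energy function and have an open set of non-convergent queries. In dimension at least $2k+1$, retrieval can imitate any continuous map of a $k$-dimensional cube. In particular, Graph-DAM can be chaotic on three nodes, even with uniformly random memories. We also find the optimal convergence radius for separated memories. At low temperature, every query within $(\frac12-\varepsilon)$ times the separation of a memory converges. Nine graphs suffice to make retrieval cycle forever within $(\frac12+\varepsilon)$ times the separation.

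## 1 Introduction

An associative memory should correct small errors in a query, and it should come to rest when the query is poor. In Hopfield networks the second property follows from energy descent (Hopfield, 1982; Ramsauer et al., 2021). A poor query may reach a wrong memory or a mixture of memories, but it cannot cycle.

Recent models keep the softmax average of the modern Hopfield network and adapt the distance to the data. Millidge et al. (2022) use the Manhattan distance. Shi (2026) stores graphs and compares their Laplacians in operator norm, which measures the largest discrepancy between their Dirichlet energies. For this model, Graph-DAM, Shi proves that retrieval contracts a ball around each memory. Its radius is one quarter of a lower bound on the separation between memories. The analysis leaves other queries open, so we ask:

> *How far from the memories can convergence be guaranteed, and for which distances does it hold everywhere?*

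Our contributions are as follows.

- We prove that global convergence holds exactly for Euclidean norms. The same is true of the existence of a continuous energy that decreases under retrieval (Theorem 3.1).
- We show that every non-Euclidean norm supports essentially arbitrary dynamics in about half of its dimensions, and chaos from dimension three onward (Theorem 3.2). For Graph-DAM, chaos occurs with high probability for many uniformly random memories (Corollary 3.3).
- We show that half the separation is the optimal radius for a convergence guarantee in Graph-DAM, at arbitrarily low temperature (Theorem 3.4). In the extremal example every memory is stored, and a ball of cycling queries can have radius of the same order as the memories' basins.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for a general norm. A norm is *Euclidean* if it is induced by some inner product.

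## 2 Gibbs Retrieval on Graph Laplacians and Normed Spaces

### 2.1 The retrieval operator

Fix a norm on $\mathbb R^d$, memories $\xi_1,\dots,\xi_N$, and an inverse temperature $\beta>0$. Retrieval iterates the map

$$
\mathcal T(x)=\sum_{i=1}^N w_i(x)\xi_i,\qquad 
w_i(x)=\frac{e^{-\beta\|x-\xi_i\|^2}}{\sum_j e^{-\beta\|x-\xi_j\|^2}} .
$$

The *trajectory* of a query $x$ is the polygonal path through $x,\mathcal T(x),\mathcal T^2(x),\dots$.

For a graph on $n$ nodes with weight matrix $W$, let $L(W)=D(W)-W$ be its Laplacian. Graph-DAM is the case $d=\binom n2$ with norm $\|L(W)\|_{\rm op}$ and memories having weights in $[0,1]$.

This norm is not Euclidean for $n\ge3$. If $X,Y$ are the Laplacians of two unit edges sharing a node, then $X$, $Y$, $X+Y$ and $X-Y$ have norms $2$, $2$, $3$ and $\sqrt3$. These values violate the parallelogram law.

### 2.2 Energy functions

An *energy* for $\mathcal T$ is a continuous function $E$ such that $E(\mathcal T(x))<E(x)$ whenever $\mathcal T(x)\ne x$. The natural candidate is

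$$E_{\rm LSE}(x)=-\beta^{-1}\log\sum_i e^{-\beta\|x-\xi_i\|^2}.$$

For any norm, Jensen's inequality gives

$$
E_{\rm LSE}(x')-E_{\rm LSE}(x)\le\sum_i w_i(x)\big(\|x'-\xi_i\|^2-\|x-\xi_i\|^2\big). \tag{1}
$$

For a Euclidean norm, $x'=\mathcal T(x)$ minimizes the right side. For other norms it need not. This observation defeats the usual descent proof, but it does not rule out another energy or convergence for another reason. Our results rule out both.

## 3 Limits of Retrieval Guarantees

### 3.1 Global Convergence

**Theorem 3.1 (Convergence characterizes Euclidean norms).** For a norm on $\mathbb R^d$, the following are equivalent.

1. The norm is Euclidean.
2. For every finite memory set and every $\beta>0$, retrieval converges from every query.
3. For every finite memory set and every $\beta>0$, the map $\mathcal T$ has an energy.

**Remark 3.1.** The implications from (1) are known, and the converses are our contribution. They assume neither smoothness nor strict convexity, and they apply to norms arbitrarily close to a Euclidean one. Replacing the operator norm by a smooth non-Euclidean norm therefore cannot restore global convergence.

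### 3.2 Universality and Chaos

**Theorem 3.2 (Universality).** Fix a non-Euclidean norm on $\mathbb R^d$, a nonempty bounded open set $\Omega$, and an integer $k\ge0$ with $2k+1\le d$. Let $F:\mathbb R^k\to[-1,1]^k$ be continuous, and let $0<\varepsilon<\frac12$.

For every sufficiently large $\beta$, there exist a probability density $f$ on $\Omega$ within a factor $1\pm\varepsilon$ of uniform, a constant $c>0$, and a compact solid torus $\mathcal S\subset\Omega$. The torus has smooth coordinates

$$(\alpha,p,q)\in(\mathbb R/2\pi\mathbb Z)\times\mathbb R^{d-1-k}\times\mathbb R^k$$

and contains the open set $U=\{-\frac12<\alpha<0,\ |(p,q)|_\infty<\frac32\}$.

If the memories are i.i.d. with density $f$, the following hold with probability tending to one as $N\to\infty$.

1. **(Rotation.)** The trajectory of every $x\in U$ stays in $\mathcal S$. Its angle, lifted to $\mathbb R$, increases strictly and gains at least $c$ per step.
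2. **(Simulation.)** Let $q_j$ be its $q$-coordinate when the angle equals $2\pi j$. Then
$$|q_0-q(x)|\le\varepsilon,\qquad |q_{j+1}-F(q_j)|\le\varepsilon\quad\text{for all }j\ge0.$$
3. **(Chaos.)** If $k=1$, $F(q)=\cos4\pi q$ and $\varepsilon\le\frac14$, then $\mathcal T$ has positive topological entropy on the closed convex hull of $\Omega$.

**Remark 3.2.** In the construction, a slowly varying density of memories moves the query uphill, as in the Euclidean case. For a non-Euclidean norm, a thin ridge of memories can also push the query *along* the ridge. We use one such ridge as a conveyor belt that carries the query back downhill.

The proof uses only that $K(z)=e^{-\|z\|^2}$ is even, positive, continuous, exponentially decaying, and not a function of a positive definite quadratic form. It applies to mean shift with any such weight function at small bandwidth, including the Manhattan weights $e^{-\|z\|_1}$.

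For Graph-DAM, exactly uniform memories also produce this behavior.

**Corollary 3.3 (Random graph memories).** Fix $n\ge3$ and $\lambda>0$, and put $d=\binom n2$. Store $N$ independent graphs with i.i.d. $\mathrm{Unif}[0,1]$ edge weights, and let $\beta=\lambda N^{2/d}$. With probability tending to one as $N\to\infty$, Graph-DAM has a nonempty open set of non-convergent query graphs, has positive topological entropy, and has no energy.

### 3.3 The Optimal Convergence Radius

The preceding constructions use crowded memories. The next one uses memories that are far apart and all stored.

**Theorem 3.4 (Half the separation is optimal).** Let $0<\varepsilon\le1/100$. For graph memories $L_1,\dots,L_N$, put $\Delta=\min_{i\ne j}\|L_i-L_j\|_{\rm op}$, and consider the condition

$$\varepsilon\beta\Delta^2\ge\log(16N/\varepsilon).\tag{2}$$

1. Under (2), $\mathcal T$ maps the closed ball of radius $(\frac12-\varepsilon)\Delta$ around each memory into itself and is a $\frac12$-contraction there.
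2. Let $P\ge3$ and $m$ be integers, and put $b=\lfloor n/(4P)\rfloor$. Suppose that $3\le m\le e^{\varepsilon^2b/4}$ and $0<R\le b/2$. There are $N=Pm$ graphs on $n$ nodes, with weights in $[0,1]$ and
$$2R\sqrt{1-\varepsilon^2}\le\Delta\le2R,$$
having the following property. For every $\beta$ satisfying (2), there are disjoint compact convex sets $U_a$, $a\in\mathbb Z/P\mathbb Z$, such that
$$\mathcal T(U_a)\subset U_{a+1}.$$
Each $U_a$ contains an operator-norm ball of radius $\log m/(50\beta R)$ centered at a graph. Every point of $U_a$ is within $(\frac12+\varepsilon)\Delta$ of a memory. No query in $U_a$ converges, and $\mathcal T$ has an orbit of period exactly $P$.

**Remark 3.3.** Part 1 is the contraction argument of Shi (2026) with optimized constants. Part 2 shows that the resulting radius cannot be improved in general, even if convergence to an arbitrary limit is accepted.

Taking $P=m=3$ gives nine graphs, with separation as large as $\Theta(n)$, that cycle at every sufficiently low temperature. For the scaling of Shi (2026), fix $\beta,\varepsilon,P$ and take $R=\sqrt n$ and $m=\lfloor e^{c'n}\rfloor$ with $c'>0$ small. The cycling balls then have radius $\Theta(\sqrt n)$, as do the memory basins in Part 1.

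## 4 Conclusion and Limitations

Softmax averaging with a non-Euclidean norm cannot have a global convergence guarantee. For Graph-DAM, guarantees based on separation stop at half the separation. Energy descent requires a different update. By (1), minimizing $\sum_i w_i(x)\|x'-\xi_i\|^2$ over $x'$ is one option, at the cost of a convex program per step.

Theorem 3.2 gives no useful bound on the number of memories. Its non-convergent queries contain an open set, but we do not claim that its chaotic orbits have positive volume. Corollary 3.3 fixes $n$, and Theorem 3.4 uses designed memories. We leave open whether cycles are typical for uniformly random memories with $N=e^{cn}$ and fixed $\beta$.

## Appendix A. Related Work

**Dense associative memories.** Ramsauer et al. (2021) prove energy descent for softmax retrieval with inner-product similarity. Millidge et al. (2022) study other similarities, mainly for one-step retrieval. Shi (2026) introduces the model studied here. That paper's guarantees are local and are consistent with our results.

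**Mean shift.** For a Euclidean norm, $\mathcal T$ is Gaussian mean shift. Cheng (1995) and Comaniciu and Meer (2002) interpret mean shift with radial kernels as density ascent. Yamasaki and Tanaka (2020, 2024) prove convergence of the iterates for broad classes of radial kernels using Łojasiewicz inequalities. We know of no earlier result showing that elliptical symmetry is necessary.

**Characterizations of Euclidean geometry.** Durier (1997) characterizes inner products through optimal location problems. Banerjee, Guo and Wang (2005) characterize the losses minimized by arithmetic means. These results concern a single minimization, as in (1), whereas ours concerns long-run dynamics. Our Lemma B.2 starts from the theorem of Eaton (1986) that linear regressions on all one-dimensional projections characterize spherical symmetry.

**Cycles and simulation.** Sompolinsky and Kanter (1986) obtain cycles in associative memories by adding asymmetric couplings. In our examples the similarity is symmetric, and each memory is compared with the query and averaged without modification. The use of scratch coordinates in Lemma B.4 resembles the register constructions for narrow networks in Kidger and Lyons (2020).

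## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

Suppose that the norm is Euclidean, and use orthonormal coordinates. For $E=E_{\rm LSE}$ we have $\nabla E(x)=2(x-\mathcal T(x))$. Inequality (1) gives

$$E(x)-E(\mathcal T(x))\ge|\mathcal T(x)-x|^2=\tfrac12|\nabla E(x)|\,|\mathcal T(x)-x|.$$

Thus $E$ is an energy.

We use Theorem 3.2 of Absil, Mahony and Andrews (2005). It states that a bounded sequence $(x_j)$ converges if, for a real analytic $E$ and some $c>0$,

$$E(x_j)-E(x_{j+1})\ge c\,|\nabla E(x_j)|\,|x_{j+1}-x_j|,$$

and if $E(x_{j+1})=E(x_j)$ implies $x_{j+1}=x_j$. After one step our iterates lie in the convex hull of the memories, so the theorem applies.

Now suppose that the norm is not Euclidean. Theorem 3.2 with $k=0$ gives an orbit $(x_j)$ in a compact set whose step lengths are bounded below. This orbit does not converge. If $E$ were an energy, then $E(x_j)$ would converge. Every limit point $x_*$ would satisfy $E(\mathcal T(x_*))=E(x_*)$ and so would be fixed. This contradicts the lower bound on step lengths. ∎

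### B.2 Proof of Theorem 3.2

The proof has three parts.

- We realize a class of vector fields by choosing the density of the memories.
- We construct a conveyor belt and a gradient flow that computes $F$.
- We arrange these along a circle and follow a trajectory through one revolution.

Translate so that $0\in\Omega$. Note that $d\ge2$, since the norm is not Euclidean. Let $Z$ have density proportional to $K(z)=e^{-\|z\|^2}$. It is symmetric and has all moments. Choose linear coordinates in which $\mathbb E ZZ^\top=I$, and write $Z_e=\langle e,Z\rangle$.

For Lipschitz functions $g:\mathbb R^d\to\mathbb R$ and $\chi:\mathbb R\to\mathbb R$, and a unit vector $e$, define

$$
D_\delta g(x)=\delta^{-1}\mathbb E[Z\,g(x+\delta Z)],\qquad 
v_\chi(e,s)=\mathbb E[Z\,\chi(s+Z_e)].
$$

For fixed $\delta>0$, the field $D_\delta g$ is bounded and Lipschitz. The function $v_\chi$ is jointly continuous, and $|v_\chi|\le d\operatorname{Lip}(\chi)$.

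**Lemma B.1 (Realization).** Let $g$ be Lipschitz with compact support, let $\mathcal S$ be compact, and let $\delta,\gamma>0$. Take $h>0$ sufficiently small, and then $\Lambda$ sufficiently large. Draw the memories independently from the density proportional to $1+h\delta^{-2}g$ on $\Lambda\Omega$, and set $\beta=\delta^{-2}$. With probability tending to one,

$$\sup_{x\in\mathcal S}|\mathcal T(x)-x-hD_\delta g(x)|<\gamma h.\tag{3}$$

*Proof.* Since $\mathbb EZ=0$, integration over $\mathbb R^d$ gives

$$
\frac{\int(y-x)K(\frac{y-x}\delta)(1+h\delta^{-2}g(y))\,dy}
{\int K(\frac{y-x}\delta)(1+h\delta^{-2}g(y))\,dy}
=\frac{hD_\delta g(x)}{1+h\delta^{-2}\mathbb Eg(x+\delta Z)}.
$$

For small $h$, this is uniformly within $\gamma h/3$ of $hD_\delta g(x)$. For large $\Lambda$, restricting both integrals to $\Lambda\Omega$ changes the ratio by at most $\gamma h/3$ on $\mathcal S$.

The displacement $\mathcal T(x)-x$ is the empirical version of the restricted ratio. The integrands are bounded and equicontinuous in $x\in\mathcal S$, so the law of large numbers holds uniformly. The limiting denominator is bounded below, and (3) follows. ∎

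Put $\chi_0(s)=-|s|$. Averaging over $Z$ and $-Z$ gives

$$
v_{\chi_0}(e,0)=0,\qquad 
\langle e,v_{\chi_0}(e,s)\rangle=-\operatorname{sgn}(s)\,\mathbb E\big[|Z_e|\min(|s|,|Z_e|)\big].\tag{4}
$$

Thus $\chi_0$ attracts toward $s=0$. The next lemma is where we use that the norm is not Euclidean.

**Lemma B.2 (Conveyor belt).** There exist orthonormal vectors $\nu,\tau$, a Lipschitz function $\chi_1$ with $\chi_1(0)=0$, and $\sigma>0$ such that, for all pairs of unit vectors $(e,e')$ sufficiently near $(\nu,\tau)$,

$$
\begin{aligned}
\langle e',v_{\chi_1}(e,s)\rangle&\ge3&&\text{if }|s|\le2\sigma,\\
s\,\langle e,v_{\chi_1}(e,s)\rangle&<0&&\text{if }\sigma\le|s|\le2\sigma.
\end{aligned}\tag{5}
$$

*Proof.* The characteristic function of $Z$ has gradient $-\mathbb E[Z\sin\langle\theta,Z\rangle]$ at $\theta$. Suppose this were always parallel to $\theta$. The characteristic function would then be constant on spheres, so $K$ would be radial and the norm would be Euclidean.

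There are therefore $\omega>0$ and orthonormal $\nu,\tau$ with

$$\mathbb E[Z\sin(\omega Z_\nu)]=a_1\nu+a_2\tau,\qquad a_2>0.$$

Set $\chi_1(s)=\frac4{a_2}\big(\sin\omega s-a_1s-|s|\big)$. By the symmetry of $Z$,

$$
v_{\chi_1}(\nu,s)=\frac4{a_2}\Big(\cos(\omega s)(a_1\nu+a_2\tau)-a_1\nu+v_{\chi_0}(\nu,s)\Big).
$$

Using (4) and dominated convergence, we obtain

$$
v_{\chi_1}(\nu,0)=4\tau,\qquad 
\langle\nu,v_{\chi_1}(\nu,s)\rangle=-\frac4{a_2}\,s\,\mathbb E|Z_\nu|+o(s).
$$

For small $\sigma$, both inequalities in (5) hold strictly at $(\nu,\tau)$. By continuity and compactness they hold nearby. ∎

Use cylindrical coordinates $x=(\rho\cos\alpha,\rho\sin\alpha,x_3,\dots,x_d)$, with radial and angular unit vectors $e_\rho,e_\alpha$. Choose the orthonormal axes so that $(e_\rho,e_\alpha)=(\nu,\tau)$ at $\alpha=4$. Put

$$r=\rho-1,\qquad y=(r,x_3,\dots,x_d),\qquad\mathcal S=\{|y|\le1/4\}.$$

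**Lemma B.3 (Small bandwidth).** Let $\phi\in C_c^\infty(\mathbb R^d)$, and let $\chi$ be Lipschitz with $\chi(0)=0$. Uniformly on $\mathcal S$, as $\delta\to0$,

$$
\begin{aligned}
D_\delta\phi&=\nabla\phi+O(\delta),\\
D_\delta\big[\phi\,\delta\chi(r/\delta)\big]&=\phi\,v_\chi(e_\rho,r/\delta)+\delta\chi(r/\delta)\nabla\phi+O(\delta).
\end{aligned}
$$

*Proof.* The first formula follows from Taylor's theorem and $\mathbb EZZ^\top=I$.

The function $M=\delta\chi(r/\delta)$ is Lipschitz on $\mathbb R^d$ and bounded on $\mathcal S$, both uniformly in $\delta$. With $x'=x+\delta Z$,

$$\phi(x')M(x')=\phi(x)M(x')+(\phi(x')-\phi(x))M(x)+O(\delta^2|Z|^2).$$

Hence $D_\delta(\phi M)=\phi D_\delta M+M\nabla\phi+O(\delta)$. Finally,

$$0\le r(x')-r(x)-\delta Z_{e_\rho}\le\frac{\delta^2|Z|^2}{2\rho(x)},$$

so $D_\delta M=v_\chi(e_\rho,r/\delta)+O(\delta)$. ∎

Write $u=(p,q)\in\mathbb R^{d-1-k}\times\mathbb R^k$. The block $p$ has at least $\max(k,1)$ coordinates.

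**Lemma B.4 (Computing with gradient flows).** For each $\varepsilon_1>0$, there is $\Psi\in C_c^\infty((0,1)\times\mathbb R^{d-1})$ such that the time-one map $\Phi$ of $du/d\alpha=\nabla_u\Psi(\alpha,u)$ satisfies

$$|\Phi(p,q)-(0,F(q))|\le\varepsilon_1\quad\text{on }[-2,2]^{d-1}.$$

*Proof.* Such time-one maps are closed under composition, since two flows can be run consecutively at double speed. Their closure $\mathcal F$ under locally uniform convergence is therefore also closed under composition.

If a smooth function $G$ has a complete gradient flow, then its time-$s$ map lies in $\mathcal F$. Indeed, multiply $G$ by a bump in $\alpha$ of integral $s$, and cut it off outside a large ball. Taking $G=\pm|p|^2/2$ shows that $(p,q)\mapsto(\lambda p,q)$ lies in $\mathcal F$ for $\lambda>0$, and hence also for $\lambda=0$.

Next take $G=\langle p,H(q)\rangle$, where $H$ is smooth with compact support. Its time-$s$ map sends $(0,q)$ to $(sH(q),q)+O(s^2)$. First set $p$ to zero, then apply this map, and then multiply $p$ by $1/s$. Letting $s\to0$ shows that

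$$(p,q)\mapsto(H(q),q)$$

lies in $\mathcal F$. By approximation this holds for every continuous $H$. It also holds with the roles of $p$ and $q$ exchanged. Therefore $\mathcal F$ contains the composition

$$(p,q)\mapsto\big((F(q),0),q\big)\mapsto\big((F(q),0),F(q)\big)\mapsto(0,F(q)).\qquad∎$$

**The construction.** Let

$$c_0=\min_{|e|=1}\mathbb E\big[|Z_e|\min(\sigma,|Z_e|)\big]>0.$$

Choose $\varepsilon_1>0$ so that $\kappa=8\varepsilon_1/c_0$ satisfies $3\varepsilon_1+2\pi d\kappa\le\varepsilon$. Take $\Psi$ from Lemma B.4, extended periodically in $\alpha$ with period $2\pi$. Choose $B$ so that $\{|u|\le B-1\}$ contains $[-2,2]^{d-1}$ and the support of every $\Psi(\alpha,\cdot)$. Fix a smooth function $0\le\phi_0\le1$ on the circle, supported in $(1,11/2)$ and equal to one on $[2,5]$.

The remaining parameters are chosen sufficiently small in the order $\eta,\delta,h$. From now on, the constants in $O(\cdot)$ are independent of these three parameters.

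Put $u=(p,q)=y/\eta$. Call the arc $|\alpha-4|\le\eta^2$ the *belt*. Choose a smooth $\phi_1\ge0$ supported on the belt, with integral $2\pi$. There is then a periodic function $\psi$ with $\psi'=1-\phi_1$. Define

$$
g=\psi(\alpha)+\eta^2\Psi(\alpha,u)
+\kappa\eta\,\phi_0(\alpha)\,\delta\chi_0(r/\delta)
+\phi_1(\alpha)\,\delta\chi_1(r/\delta),
$$

multiplied by a smooth cutoff that equals one for $|y|\le1/2$ and zero for $|y|\ge3/4$. The four terms drive the rotation, compute $F$, steer the trajectory onto the belt, and carry it across the belt.

Apply Lemma B.1 with $\gamma=\eta^2/2$, and assume (3). Parametrize trajectories so that each step takes time $h$. Since $D_\delta g$ is bounded and Lipschitz, for small $h$ we have

$$|\dot x-D_\delta g(x)|\le\eta^2$$

on every step that starts in $\mathcal S$. Derivatives along trajectories are understood almost everywhere.

Let $\mathcal R\subset\mathcal S$ be the region where $|u|\le B$, with the additional restriction $|r|\le2\sigma\delta$ on the belt. For small $\delta$, Lemma B.3 shows that a trajectory satisfies

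$$
\dot x=\frac{1-\phi_1}{\rho}e_\alpha+\eta\nabla_u\Psi
+\kappa\eta\phi_0\,v_{\chi_0}(e_\rho,r/\delta)
+\phi_1\,v_{\chi_1}(e_\rho,r/\delta)+O(\eta^2)\tag{6}
$$

as long as it remains in $\mathcal R$. Here $\nabla_u\Psi$ is read in the frame $(e_\rho,e_3,\dots,e_d)$.

To verify the error term, note that the angular derivative of $\eta^2\Psi$ is $O(\eta^2)$. The term containing $\nabla\phi_0$ is $O(\eta|r|)=O(\eta^2)$. The term containing $\nabla\phi_1$ vanishes off the belt and is $O(\delta\max|\phi_1'|)$ on it. This last term and the remainders in Lemma B.3 are at most $\eta^2$ once $\delta$ is small.

In $\mathcal R$ we have $\rho=1+O(\eta)$. Off the belt, (6) gives

$$
\dot\alpha=1+O(\eta),\qquad 
\frac{du}{d\alpha}=\nabla_u\Psi+\kappa\phi_0\,v_{\chi_0}^{\perp}+O(\eta),\tag{7}
$$

where $\perp$ denotes the component orthogonal to $e_\alpha$. On the belt, (5) gives

$$
\dot\alpha\ge\frac{1-\phi_1}{\rho^2}+\frac{3\phi_1}{\rho}-O(\eta)\ge\frac{1+\phi_1}2.
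$$

There we also have $|\dot y|=O(1+\phi_1)$, so $|du/d\alpha|=O(1/\eta)$. The belt has length $2\eta^2$, so crossing it changes $u$ by $O(\eta)$. Throughout $\mathcal R$ we have $\dot\alpha\ge1/2$.

**One revolution.** Suppose that a trajectory reaches $\alpha=0$ with $u=(p_*,q_*)\in[-2,2]^{d-1}$. We follow it until it reaches $\alpha=2\pi$ or leaves $\mathcal R$.

On $[0,1]$, equation (7) and Gronwall's inequality keep $u$ within $O(\eta)$ of the flow in Lemma B.4. That flow stays in $\{|u|\le B-1\}$. Thus $|u|<B$ on this interval, and

$$|u(1)-(0,F(q_*))|\le2\varepsilon_1.$$

On $[1,2\pi]$ we have $\Psi=0$. By (7) and the belt estimate, $u$ moves by at most $2\pi d\kappa+O(\eta)$. Hence, on this interval,

$$|u-(0,F(q_*))|\le\varepsilon.\tag{8}$$

The constraint $|u|\le B$ is therefore never reached.

It remains to check the constraint on the belt. The first coordinate of $u$ is $u_1=r/\eta$, and it belongs to $p$. Thus $|u_1|\le2\varepsilon_1$ at $\alpha=1$. By (4) and (7), $|u_1|\le3\varepsilon_1$ at $\alpha=2$. Between $\alpha=2$ and the belt, whenever $|r|\ge\sigma\delta$,

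$$\frac{d|u_1|}{d\alpha}\le-\kappa c_0+O(\eta)\le-4\varepsilon_1.$$

Therefore $|r|\le\sigma\delta$ from $\alpha=3$ until the belt begins. On the belt, whenever $\sigma\delta\le|r|\le2\sigma\delta$, equations (4)–(6) give

$$\frac{d|r|}{dt}\le-\kappa\eta c_0+O(\eta^2)<0.$$

So $|r|\le\sigma\delta$ on the whole belt, and the trajectory never leaves $\mathcal R$.

By (8), the revolution ends in $[-2,2]^{d-1}$, and the argument repeats. A trajectory starting in $U$ reaches $\alpha=0$ with $u$ changed by only $O(\eta)$. This proves Parts 1 and 2, with $c=h/2$, for memories in $\Lambda\Omega$.

Dividing all points by $\Lambda$ gives memories in $\Omega$ at inverse temperature $\Lambda^2/\delta^2$. Every sufficiently large $\beta$ arises in this way. For small $h$, the density is within a factor $1\pm\varepsilon$ of uniform.

**Positive entropy.** Let $F(q)=\cos4\pi q$, $\varepsilon\le1/4$, and $I_\pm=\pm[1/4,1/2]$. Consider the segment of queries $\{\alpha=-1/4,\ p=0,\ |q|\le1\}$. Each $q_j$ is continuous on this segment, because trajectories depend continuously on the query and $\dot\alpha\ge1/2$.

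The range of $q_0$ contains $[-1/2,1/2]$. Suppose that the range of $q_j$ on a closed subsegment contains this interval. For either sign, there is a smaller closed subsegment that $q_j$ maps exactly onto $I_\pm$. The function $F$ takes both values $-1$ and $1$ on $I_\pm$. By Part 2, the range of $q_{j+1}$ on the smaller subsegment again contains $[-1/2,1/2]$. By induction, all $2^J$ itineraries of $(q_0,\dots,q_{J-1})$ through $I_-$ and $I_+$ occur.

These crossings take place within $\lceil4\pi J/h\rceil$ steps. Suppose that two orbits from the segment stay within a small distance $\theta$ of each other for that many steps. Their trajectories and lifted angles then differ by at most a constant times $\theta$. Since $\dot\alpha\ge1/2$ and the speed is bounded, their crossing times and crossing coordinates differ by at most $C\theta$, where $C$ is independent of $J$.

For $\theta<1/(2C)$, the two itineraries must agree. We therefore have $2^J$ orbits that are pairwise $\theta$-separated within $\lceil4\pi J/h\rceil$ steps. The topological entropy is at least $h\log2/(4\pi)$. ∎

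### B.3 Proof of Corollary 3.3

Dilate the weight space by $\sqrt\beta$. The inverse temperature becomes one, and the memories are uniform in a cube of volume $\lambda^{d/2}N$.

Since $d\ge3$, the construction for Part 3 of Theorem 3.2 applies. It uses the memories only through the strict inequality (3). Fix a finite set $\mathcal P$ satisfying this inequality, and rescale it and $\mathcal S$ to inverse temperature one. Define the integrable function

$$H(z)=\sup_{x\in\mathcal S}(1+|z-x|)K(z-x).$$

The displacement $\mathcal T(x)-x$ is a ratio whose denominator is bounded below on $\mathcal S$. Hence there is $\theta>0$ such that the inequality survives two changes: moving each point of $\mathcal P$ by less than $\theta$, and adding memories $z$ with $\sum H(z)<\theta$.

Pack the cube with $\Theta(N)$ disjoint cubic cells of a large fixed side $\ell$. Call a cell *good* if its memories, in coordinates centered on the cell, are exactly such a perturbation of $\mathcal P$. The configurations in any two cells converge to independent Poisson processes. Thus one cell is good with probability tending to some $\pi_\ell>0$, and two are good with probability tending to $\pi_\ell^2$. By Chebyshev's inequality, the fraction of good cells is at least $\pi_\ell/2$ with probability tending to one.

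Call a good cell *spoiled* if the memories outside it have $\sum H(z)\ge\theta$ in its centered coordinates. Given the contents of the cell, those memories are uniform on its complement. For large $N$, Markov's inequality bounds the conditional probability of spoiling by

$$\epsilon_\ell=\frac{2}{\theta\lambda^{d/2}}\int_{|z|_\infty\ge\ell/2}H(z)\,dz.$$

A second application of Markov's inequality bounds the probability that there is no unspoiled good cell by $2\epsilon_\ell+o(1)$. An unspoiled good cell yields all three conclusions, by the arguments in B.1 and B.2. Since $\epsilon_\ell\to0$ as $\ell\to\infty$, the corollary follows. ∎

### B.4 Proof of Theorem 3.4

Throughout this proof, $\|\cdot\|$ denotes the operator norm.

**Part 1.** Fix $i$ and put $r=(\frac12-\varepsilon)\Delta$. For $j\ne i$, let

$$D_j=\|L_j-L_i\|,\qquad y_j=\varepsilon\beta D_j^2,\qquad q_j=w_j/w_i.$$

Condition (2) gives $D_j/\Delta\le y_j$ and

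$$\sum_{j\ne i}y_je^{-2y_j}\le\sum_{j\ne i}e^{-y_j}\le\varepsilon/16.$$

On the ball $\|X-L_i\|\le r$, we have

$$\|X-L_j\|^2-\|X-L_i\|^2\ge(D_j-r)^2-r^2\ge2\varepsilon D_j^2.$$

The left side is $4D_j$-Lipschitz on this ball. Consequently $q_j\le e^{-2y_j}$, and $q_j$ is $4\beta D_je^{-2y_j}$-Lipschitz. The ball is invariant, because

$$\|\mathcal T(X)-L_i\|\le\sum_{j\ne i}D_je^{-2y_j}\le\varepsilon\Delta/16.$$

For $X,X'$ in the ball,

$$
\mathcal T(X)-\mathcal T(X')=
\frac{\sum_{j\ne i}(q_j(X)-q_j(X'))(L_j-\mathcal T(X'))}{1+\sum_{j\ne i}q_j(X)}.
$$

Since $\|L_j-\mathcal T(X')\|\le2D_j$, the Lipschitz constant is at most $(8/\varepsilon)\sum_{j\ne i}y_je^{-2y_j}\le1/2$.

**Part 2: the memories.** Choose $2P$ disjoint node sets $V_a,V_a'$, each of size $2b$, indexed by $a\in\mathbb Z/P\mathbb Z$. Let $\Pi_a$ and $\Pi_a'$ be the orthogonal projections onto the zero-sum vectors supported on $V_a$ and $V_a'$, respectively.

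There are sign vectors $s_1,\dots,s_m\in\{\pm1\}^b$ with $|\langle s_i,s_j\rangle|\le\varepsilon b$ for $i\ne j$. Indeed, by Hoeffding's inequality, random signs fail with probability at most $m(m-1)e^{-\varepsilon^2b/2}<1$. Let $z_{a,i}$ be the unit vector $(s_i,-s_i)/\sqrt{2b}$ supported on $V_a$.

Let $L_0$ be the Laplacian of the complete graph with all weights $1/2$, and define

$$L_{a,i}=L_0+R\Big((1+\varepsilon)\Pi_a'+\Pi_{a+1}+2z_{a,i}z_{a,i}^\top\Big).$$

The matrix in parentheses is symmetric, has zero row sums, and has off-diagonal entries of magnitude at most $1/b$. Since $R\le b/2$, each $L_{a,i}$ is a graph Laplacian with weights in $[0,1]$. The same matrix has spectrum in $[0,2]$, so the memories have diameter at most $2R$.

Within one group,

$$\|L_{a,i}-L_{a,j}\|=2R\sqrt{1-\langle z_{a,i},z_{a,j}\rangle^2}\ge2R\sqrt{1-\varepsilon^2}.$$

For distinct groups $a,a'$, we may assume $a\ne a'+1$, because $P\ge3$. Testing the quadratic form on $z_{a,i}$ gives $\|L_{a,i}-L_{a',j}\|\ge2R$. This proves the bounds on $\Delta$.

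**Part 2: a mixture of one group is nearest to the next group.** Let $\mathcal X_a$ consist of the convex combinations $\sum_i\mu_iL_{a,i}$ with $\max_i\mu_i\le m^{-9/10}$. Each $X\in\mathcal X_a$ has the form

$$X=L_0+R\big((1+\varepsilon)\Pi_a'+\Pi_{a+1}+2S\big),\qquad S=\sum_i\mu_iz_{a,i}z_{a,i}^\top.$$

The matrix $S$ has the same nonzero eigenvalues as $\big(\sqrt{\mu_i\mu_j}\langle z_{a,i},z_{a,j}\rangle\big)_{ij}$. The off-diagonal part of this Gram matrix has Frobenius norm at most $\varepsilon$. Hence

$$\|S\|\le3^{-9/10}+\varepsilon<0.4.$$

The matrix $(X-L_{a+1,j})/R$ is block diagonal, with the following nonzero blocks.

| Node set | Block | Norm |
|---|---|---|
| $V_a'$ | $(1+\varepsilon)\Pi_a'$ | $1+\varepsilon$ |
| $V_{a+1}'$ | $-(1+\varepsilon)\Pi_{a+1}'$ | $1+\varepsilon$ |
| $V_a$ | $2S$ | less than $0.8$ |
| $V_{a+1}$ | $\Pi_{a+1}-2z_{a+1,j}z_{a+1,j}^\top$ | $1$ |
| $V_{a+2}$ | $-\Pi_{a+2}$ | $1$ |

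For $a'\ne a+1$, testing $L_{a',j}-X$ on $z_{a',j}$ gives at least $R(2-2\|S\|)$. Therefore, for every $j$,

$$
\|X-L_{a+1,j}\|=(1+\varepsilon)R,\qquad 
\|X-L_{a',j}\|\ge1.2R\quad(a'\ne a+1).\tag{9}
$$

**Part 2: the cycle.** Put $\theta=\beta R^2$ and $\varrho=\log m/(50\beta R)$. Condition (2) and $\Delta\le2R$ imply

$$\theta\ge\frac{\log N}{4\varepsilon}\ge25\log N>54,\qquad 
\frac{R}{50\theta}\le\varrho\le\frac{\varepsilon R}{10}.$$

Let $U_a$ be the closed $\varrho$-neighborhood of $\mathcal X_a$ among symmetric matrices with zero row sums. These sets are compact and convex. They are disjoint, because the blocks $\Pi_a'$ keep distinct sets $\mathcal X_a$ at distance at least $R$.

Take $X\in U_a$. By (9), its squared distances to the memories of group $a+1$ differ by at most $4(1+\varepsilon)R\varrho\le5R\varrho$. Their Gibbs weights thus differ by a factor of at most $e^{5\beta R\varrho}=m^{1/10}$. After normalization within this group, each weight is at most $m^{-9/10}$. The weighted average of the group therefore lies in $\mathcal X_{a+1}$.

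The memories of group $a+1$ are within $1.02R$ of $X$, and all others are at least $1.19R$ away. Since $1.19^2-1.02^2>1/3$, the other groups have total weight at most $Pe^{-\theta/3}$. Hence

$$\operatorname{dist}(\mathcal T(X),\mathcal X_{a+1})\le2RPe^{-\theta/3}\le\frac R{50\theta}\le\varrho,$$

where the middle inequality uses $P\le e^{\theta/25}$ and $\theta>54$.

This proves $\mathcal T(U_a)\subset U_{a+1}$, so no query in $U_a$ converges. Brouwer's theorem gives a fixed point of $\mathcal T^P$ in $U_0$, and its period is exactly $P$. Finally, by (9), every point of $U_a$ is within

$$(1+\varepsilon)R+\varrho\le\frac{1+1.1\varepsilon}{2\sqrt{1-\varepsilon^2}}\,\Delta\le\Big(\frac12+\varepsilon\Big)\Delta$$

of a memory. ∎
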